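# A sampling method for the stochastic shortest path problem with a nearly optimal number of wrong traversals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an algorithm that finds a path of minimum expected length by traversing simple paths of a directed graph and observing the lengths of their edges. The graph has $m$ edges and may contain cycles and several shortest paths. We assume that the edge lengths are independent, with nonnegative means and variances at most a known $\sigma^2$, and that some shortest path has at most a known number $h$ of edges. With probability at least $1-\delta$, for all $\varepsilon\le\sigma$ simultaneously, only
$$O\!\left(\frac{\sigma^2m}{\varepsilon^2}\Big(h\log\log\frac{4\sigma}{\varepsilon}+\log\frac2\delta\Big)\right)$$
iterations of the entire run traverse a path that is at least $\varepsilon$ longer in expectation than the optimum. In particular, the algorithm then settles on shortest paths, without knowing any gap. A worst-case lower bound matches this count up to the iterated logarithm, which can be removed at any one prescribed accuracy. The algorithm runs in polynomial time. It uses estimator automata in place of the reward-inaction automata of Beigy and Meybodi.

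*Keywords:* Distributed learning automata, shortest path problem, stochastic graph, finite-time analysis

## 1. Introduction

Travel times on roads and delays on network links vary from one trip to the next. Such a system is modeled by a *stochastic graph*: a directed graph $G=(V,E)$ with $m$ edges, a source $v_s$, a destination $v_d\ne v_s$, and an unknown length distribution on each edge. The $i$th traversal of edge $e$ reveals a sample $X_e(i)$ from its distribution. We assume throughout that

* **(A1)** all samples are independent, and those of $e$ have mean $\mu_e\ge0$ and variance at most $\sigma^2$, where $\sigma>0$ is known.

A *path* means a simple path from $v_s$ to $v_d$. Its expected length is $\bar L_\pi=\sum_{e\in\pi}\mu_e$. The *stochastic shortest path problem* (SSPP) asks for a path attaining the minimum expected length $L^*$. We also assume that

* **(A2)** some shortest path $\pi^*$ has at most $h$ edges, where $h$ is known.

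The choice $h=|V|-1$ is always valid. Let $\Pi_h$ be the set of paths with at most $h$ edges. The *gap* of a path is $\Delta(\pi)=\bar L_\pi-L^*$. The gap $\Delta_e$ of an edge is the smallest gap of a path in $\Pi_h$ through $e$, or $\infty$ if there is none.

Beigy and Meybodi [1] proposed a distributed learning automata (DLA) algorithm that traverses one path per iteration and aims to spend few samples away from the shortest path. Their main theorem asserts that a unique shortest path is found with probability arbitrarily close to one. It gives no bound on the number of iterations, and they leave a finite-time analysis open. Section 4.1 shows that their reinforcement rule must be changed even for the qualitative statement to hold.

We give a different rule and prove a quantitative form of their statement. It does not require uniqueness. It counts the wrong traversals at every accuracy at once, and it charges each edge according to its own gap. The count is optimal in the worst case up to an iterated logarithm, and up to a constant at one accuracy chosen by the user.

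Section 2 reviews earlier results and Section 3 describes the automata. The algorithm and the main theorem are in Section 4. Section 5 proves the lower bound, Section 6 bounds the running time, and Section 7 concludes. We write $\log$ for the base-two logarithm and $c,c'$ for positive absolute constants, which may change between occurrences.

## 2. Related work

The DLA algorithms of [1, 2, 3] come with asymptotic analyses. Finite-time results are found in the literature on combinatorial semi-bandits, and they fall into three groups.

The first group bounds the *regret*, which is the sum of the gaps of the paths traversed in $T$ iterations. The lengths are bounded or sub-Gaussian. Let $\Delta$ be the smallest positive gap.

* Kveton et al. [4] obtain $O(mh\log T/\Delta)$ with an algorithm that is efficient on every graph. They also show that the factor $h$ is necessary for dependent edges.
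* For independent edges, the ESCB method of Combes et al. [5], as analyzed by Degenne and Perchet [6], has leading term $m\log^2h\,\log T/\Delta$. Cuvelier et al. [7] approximate its index in polynomial time on acyclic graphs. Thompson sampling has a bound with the same leading term and an additive term exponential in $h$ [8].
* Wagenmaker et al. [9] reach the leading term $m\log T/\Delta$ by experimental design. In their efficient version, $m$ is replaced by a squared Gaussian width, which they bound by $O(mh\log m)$, times further logarithms. That version needs optimization under weights of both signs, which is NP-hard for simple paths in graphs with cycles.

With $\delta=1/T$, Corollary 1 below has $m\log T/\Delta$ as its leading term for small $\Delta$. It holds in polynomial time on every directed graph and needs only finite variances.

The second group identifies a good path and stops. Chen et al. [10] and Matsypura et al. [11] sample edges individually. For traversals of a graph with $h$ layers, Tirinzoni et al. [12] bound the number of iterations by a minimum flow with edge demands of order $\sigma^2h^2\log(m/\delta)/\max(\varepsilon,\Delta,\Delta_e)^2$. Such a flow is at least $1/h$ times the total demand. Their bound therefore contains the product $h\log(m/\delta)$ where ours essentially has the sum $h+\log(1/\delta)$. On the other hand, they certify their answer and do not use independence between edges. The methods of [13, 14] are optimal on each instance as $\delta\to0$ in parametric models, a property that we do not claim.

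The third group counts mistakes at all accuracies simultaneously, as we do. This *uniform-PAC* criterion is due to Dann et al. [15], and He et al. [16] studied it for linear bandits. We know of no earlier bound of this kind for the SSPP with the optimal joint dependence on $m$, $h$ and $\delta$.

Several of our ingredients are borrowed. Sharing one confidence budget among the edges of a path is the idea behind ESCB [5], and a budgeted dynamic program for its index appears in [7]. Medians of means were used for bandits in [17]. Our allowance for repeated testing follows lil'UCB [18] and is centered at a chosen scale in the spirit of MOSS [19]. What we add is a form of the index that can be minimized exactly on graphs with cycles, together with a counting argument (Lemma 4) that loses no logarithm of $h$ or $m$.

## 3. Distributed learning automata

A DLA places an automaton at every node. The actions of an automaton are the outgoing edges of its node, and choosing an edge activates the automaton at its other end. A sequence of actions starting at $v_s$ thus describes a walk.

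In [1], each automaton keeps a probability vector and uses the linear reward-inaction rule $L_{R-I}$: a rewarded action gains probability, and otherwise nothing changes. The automata on the traversed path are rewarded when the running average of all observed path lengths falls below a *dynamic threshold*, its lowest previous value.

Our automata are of the estimator type [20] and choose their actions greedily. Each action $e$ has its own dynamic thresholds $w_e(0),\dots,w_e(K)$. These are lower estimates of $\mu_e$ that become more cautious as the index grows. The activation passed along the walk carries $K$ units of *credit*, and an automaton that spends $k$ units on $e$ may count $e$ at length $w_e(k)$.

## 4. Algorithm for finding the stochastic shortest path

The inputs are $G$, $\sigma$, $h$, a confidence parameter $\delta\in(0,1)$ and a preferred accuracy $\varepsilon_0>0$. Any $\varepsilon_0$ is allowed, and the default is $\varepsilon_0=\sigma$. Put
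$$\Lambda=\log\frac2\delta,\qquad K=h+\lceil\Lambda\rceil,\qquad \lambda(x)=\log\Big(2+\Big|\log\frac{x}{\varepsilon_0}\Big|\Big),\qquad \ell(n)=2+\lambda\Big(\frac{h\sigma}{\sqrt n}\Big).$$

**Thresholds.** Let $q\le n$ be powers of two, including $1$. Split the first $n$ samples of $e$ into $q$ consecutive blocks of equal size, and let $M_e(n,q)$ be the lower median of the block means. Call the pair $(n,q)$ *$k$-eligible* if $q\ge k+\ell(n)$. When $e$ has been sampled $N_e$ times, its thresholds are
$$w_e(k)=\max\Big(\{0\}\cup\Big\{M_e(n,q)-16\sigma\sqrt{q/n}\ :\ n\le N_e,\ (n,q)\text{ is $k$-eligible}\Big\}\Big).\tag{1}$$
They are nonnegative and never decrease with time.

**Choice of a path.** A *plan* consists of a path $\pi\in\Pi_h$ and integers $k_e\ge0$, $e\in\pi$, with $\sum_{e\in\pi}k_e\le K$. Its *value* is $\sum_{e\in\pi}w_e(k_e)$. To find a plan of minimum value, the automaton at $u$ computes labels from those of its successors:
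$$Y_u(i,j)=\min_{(u,v)\in E,\ 0\le k\le j}\big[w_{(u,v)}(k)+Y_v(i-1,j-k)\big],\qquad 1\le i\le h,\quad 0\le j\le K.\tag{2}$$
Here $u\ne v_d$, $Y_u(0,j)=\infty$, and all labels of $v_d$ are zero.

Following minimizing actions from $Y_{v_s}(h,K)$ gives a walk of minimum value among walks with at most $h$ edges and total credit at most $K$. Its loops are erased before any sample is taken. Erasure cannot increase the value, since thresholds are nonnegative. The result is therefore a plan of minimum value.

> **Algorithm 1**
>
> 1. Set all counts $N_e$ and all thresholds to zero, and compute the labels (2).
> 2. For $t=1,2,\dots$:
>    * (a) Obtain a plan of minimum value from the labels, and let $\pi_t$ be its path.
>    * (b) Traverse $\pi_t$. For each $e\in\pi_t$, store the sample and increase $N_e$ by one.
>    * (c) If some $N_e$ has just become a power of two, update (1) and (2).

### 4.1. An illustrative example

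This example explains why we replace the rule of [1]. Take two disjoint paths. Path $A$ has constant length $10$, and path $B$ has length $1$ or $21$ with equal probabilities. Thus $A$ is the unique shortest path.

The algorithm of [1] starts from uniform probabilities and an average $\bar L_1$ of some sampled path lengths. For $k\ge2$ it observes a path length $L_k$ and sets $\bar L_k=(\bar L_1+L_2+\dots+L_k)/k$. Iteration $2$ is always rewarded. The next reward requires $\bar L_k<\bar L_2$, that is, $\sum_{i=3}^k(L_i-\bar L_2)<0$.

By Markov's inequality, $\bar L_1\le17$ with probability at least $1/3$. With conditional probability at least $1/8$, iteration $2$ then traverses $B$ with $L_2=1$, and $L_3\ge10$. In this case $\bar L_2\le9$.

Since $e^{-2/25}\cosh(10/25)\le1$, the process $\exp\big(-\frac1{25}\sum_{i=4}^k(L_i-9)\big)$ is a supermartingale whichever paths are chosen. By the maximal inequality, the sum in the exponent stays above $-1$ forever with conditional probability at least $1-e^{-1/25}$. Then no further reward occurs.

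So with probability at least $(1-e^{-1/25})/24>10^{-3}$, path $B$ remains more probable than $A$ forever. This bound holds for every choice of learning rates.

### 4.2. Analytical study of the algorithm

Let $W(\varepsilon)$ be the number of iterations $t\ge1$ with $\Delta(\pi_t)\ge\varepsilon$, and put
$$\varphi(x)=\frac{\sigma^2}{x^2}\big(h\lambda(x)+\Lambda\big),\qquad\varphi(\infty)=0.$$

**Theorem 1.** *Under (A1) and (A2), with probability at least $1-\delta$, Algorithm 1 satisfies*
$$W(\varepsilon)\le c\sum_{e\in E}\varphi\big(\min\{\sigma,\max(\varepsilon,\Delta_e)\}\big)\qquad\text{for all }\varepsilon>0.$$
*In particular, on this event $W(\varepsilon)\le c\,\sigma^2m\,(h\lambda(\varepsilon)+\Lambda)/\varepsilon^2$ for all $\varepsilon\le\sigma$.*

For $\varepsilon_0=\sigma$ this gives the bound in the abstract. For any prescribed $\varepsilon_0\le\sigma$ we have $\lambda(\varepsilon_0)=1$, so $W(\varepsilon_0)\le c\,\sigma^2m(h+\Lambda)/\varepsilon_0^2$.

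The proof uses four lemmas and the following elementary facts. We have $\lambda\ge1$ and $\ell\ge3$. Since $\log(1+b/2)\le b$ for $b\ge0$,
$$|\lambda(x)-\lambda(x')|\le|\log(x/x')|.\tag{3}$$
Consequently
$$\varphi(zx)\le\frac{1+\log z}{z^2}\,\varphi(x)\quad(z\ge1),\qquad \varphi(x/2)\le8\varphi(x).\tag{4}$$
In particular, $\varphi$ is nonincreasing and $\varphi(2x)\le\varphi(x)/2$.

Call $(n,q)$ *accurate for $e$* if $|M_e(n,q)-\mu_e|\le8\sigma\sqrt{q/n}$. Let $\kappa_e$ be the least integer $k\ge0$ such that all $k$-eligible pairs are accurate for $e$. It depends only on the infinite sequence $X_e(1),X_e(2),\dots$, so the $\kappa_e$ are independent. Write $E(x)=\{e:\Delta_e<x\}$.

**Lemma 1.** *With probability at least $1-\delta$,*
$$\sum_{e\in\pi^*}\kappa_e\le K,\qquad\text{and}\qquad\sum_{e\in F}\kappa_e\le2|F|+\Lambda\quad\text{for $F=E$ and for every $F=E(x)$.}\tag{5}$$

*Proof.* By Chebyshev's inequality, a block mean is farther than $8\sigma\sqrt{q/n}$ from $\mu_e$ with probability at most $1/64$. An inaccurate pair has at least $q/2$ such blocks, which has probability at most $2^q64^{-q/2}=4^{-q}$. With $a=\log(h\sigma/\varepsilon_0)$, a union bound gives
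$$\mathbb P[\kappa_e>k]\le\frac43\sum_{j\ge0}4^{-k-\ell(2^j)}=\frac{4^{-k}}{12}\sum_{j\ge0}\frac1{(2+|a-j/2|)^2}\le\frac{4^{-k}}{12}\cdot2\sum_{i\ge0}\frac1{(2+i/2)^2}\le\frac29\,4^{-k}.$$
Hence $\mathbb E[2^{\kappa_e}]=1+\sum_{k\ge0}2^k\,\mathbb P[\kappa_e>k]\le2$. By independence and Markov's inequality, every fixed set $F$ satisfies
$$\mathbb P\Big[\sum_{e\in F}\kappa_e>|F|+x\Big]\le2^{-x}.$$
The first claim therefore fails with probability at most $2^{-\Lambda}=\delta/2$.

Now order the edges by nondecreasing gap. Every set in the second claim is an initial segment of this order. The segment of size $j\ge1$ violates the claim with probability at most $2^{-j-\Lambda}$, and these probabilities sum to at most $\delta/2$. ∎

The remaining arguments are deterministic and assume (5). Define the *deficit*
$$r_e(k)=\max\{0,\mu_e-w_e(k)\}.$$
It lies in $[0,\mu_e]$ and never increases with time. For $N_e\ge1$, let $n_e$ be the largest power of two not exceeding $N_e$. Call $e$ *mature* if $N_e\ge1$ and $n_e\ge2(K+\kappa_e+\ell(n_e))$. All quantities attached to an iteration are evaluated at its start. Put $c_1=1152$.

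**Lemma 2.** *Let $0\le k\le K$.*

*(i) If $k\ge\kappa_e$, then $w_e(k)\le\mu_e$. Moreover, either $r_e(k)=\mu_e$, or $N_e\ge1$ and $r_e(k)\ge8\sigma\sqrt{k/N_e}$.*

*(ii) If $e$ is mature, then $r_e(k)^2\le c_1\sigma^2\big(\max(k,\kappa_e)+\ell(n_e)\big)/n_e$.*

*Proof.* (i) If $w_e(k)=0$, then $r_e(k)=\mu_e$. Otherwise the maximum in (1) is attained at a $k$-eligible pair. This pair is also $\kappa_e$-eligible and hence accurate. So $w_e(k)\le\mu_e-8\sigma\sqrt{q/n}\le\mu_e-8\sigma\sqrt{k/N_e}$.

(ii) Let $x=\max(k,\kappa_e)+\ell(n_e)$, and let $q$ be the least power of two with $q\ge x$. Then $q\le2x\le n_e$. The pair $(n_e,q)$ is $k$-eligible and accurate, so $r_e(k)\le24\sigma\sqrt{2x/n_e}$. ∎

**Lemma 3.** *At most $c\,m\varphi(\sigma)$ iterations traverse an edge that is not mature.*

*Proof.* By (3), $\ell(n)\le2+\lambda(\sigma)+\log h+\frac12\log n$. Also $\log n\le n/2$ for every power of two $n$. An edge that is not mature therefore has
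$$N_e<8\big(K+\kappa_e+2+\lambda(\sigma)+\log h\big).$$
Each traversal of $e$ increases $N_e$. Summing over $e$ and using (5) with $F=E$ proves the claim, because $\varphi(\sigma)=h\lambda(\sigma)+\Lambda$. ∎

Let $z_t$ be the minimum value of a plan at iteration $t$. By (5), the path $\pi^*$ with credits $\kappa_e$ is a plan. Lemma 2(i) then gives
$$z_t\le L^*,\qquad\text{and hence}\qquad g_t:=\bar L_{\pi_t}-z_t\ge\Delta(\pi_t).\tag{6}$$

The next lemma is the main step. Once $z_t$ is close to $L^*$, a plan whose value has since risen substantially can no longer be chosen. This lets us charge each edge over a short range of its sample counts only, which avoids a long harmonic sum.

**Lemma 4.** *For $D>0$, let $J_D$ be the set of iterations $t$ such that $D\le g_t<2D$ and all edges of $\pi_t$ are mature. Then $|J_D|\le c\,|E(2D)|\,\varphi(D)$.*

*Proof.* Assume that $J_D$ is nonempty, and let $t_0$ be its first element. Put
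$$m_D=|E(2D)|,\qquad h_D=\min(h,m_D),\qquad\tau=\frac D{4h_D}.$$
By (6), each $\pi_t$ with $t\in J_D$ lies in $E(2D)$, so it has at most $h_D$ edges.

For $t\in J_D$ and $e\in\pi_t$, let $k$ be the credit spent on $e$ at iteration $t$. Let $r,N,n$ be the values of $r_e(k),N_e,n_e$ at iteration $t$. Let $r_0,N_0$ be the values of $r_e(k),N_e$ at iteration $t_0$, for this same $k$.

The plan chosen at $t$ had value at least $z_{t_0}$ at iteration $t_0$, and $z_{t_0}>\bar L_{\pi_{t_0}}-2D\ge L^*-2D$. A deficit falls by no more than the corresponding threshold rises. Together with (6), this yields
$$\sum_{e\in\pi_t}r\ge g_t\ge D,\qquad\sum_{e\in\pi_t}(r_0-r)\le z_t-z_{t_0}\le2D.\tag{7}$$
Every term of the second sum is nonnegative.

Call the pair $(t,e)$ *charged* if
$$r>\frac{r_0}9,\qquad r>\frac{Dk}{4K},\qquad r>\tau.\tag{8}$$
Edges violating the first condition have $r\le(r_0-r)/8$, so their deficits total at most $D/4$. Those violating the second total at most $D/4$, because the credits sum to at most $K$. Those violating the third total at most $h_D\tau=D/4$. Therefore
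$$\frac D4\,|J_D|\le\sum_{(t,e)\text{ charged}}r.\tag{9}$$
We now bound the contribution of a fixed edge $e$ to the right side. Different iterations that traverse $e$ have different values of $N$.

*Charged pairs with $k\ge\kappa_e+\ell(n)$.* Lemma 2(ii) and $n>N/2$ give
$$r^2\le4c_1\sigma^2k/N.\tag{10}$$
By (8), $k<4Kr/D$. Hence $r\le\beta/N$, where $\beta=16c_1\sigma^2K/D$. Lemma 2(i), applied at iteration $t_0$, leaves two possibilities.

* Suppose $r_0=\mu_e$. Then $\mu_e/9<r\le\mu_e$, so $1\le N<9\beta/\mu_e$. Such pairs contribute at most $9\beta$ in total.
* Suppose $N_0\ge1$ and $r_0\ge8\sigma\sqrt{k/N_0}$. Then $9r>r_0$ and (10) give $N_0\le N<5832N_0$. Such pairs contribute at most $\beta(1+\ln5832)\le10\beta$ in total.

Since $K\le2(h\lambda(D)+\Lambda)$, these pairs contribute at most $19\beta m_D\le c\,m_DD\varphi(D)$ over all edges.

*Charged pairs with $k<\kappa_e+\ell(n)$.* Put $y(n)=\kappa_e+2\ell(n)\ge6$. Lemma 2(ii) and (8) give
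$$\tau^2<r^2\le c_1\sigma^2y(n)/n.$$
If there are such pairs, let $\hat n$ be the largest power of two with $\tau^2<c_1\sigma^2y(\hat n)/\hat n$, and put $\hat y=y(\hat n)$.

By (3), $y(2n)\ge y(n)-1\ge\frac56y(n)$. So $\sqrt{n\,y(n)}$ grows by a factor of at least $\sqrt{5/3}$ when $n$ doubles. Each $n$ corresponds to $n$ values of $N$. The contribution of $e$ is therefore at most
$$\sum_{n=1,2,4,\dots,\hat n}\sqrt{c_1\sigma^2n\,y(n)}\le5\sqrt{c_1\sigma^2\hat n\hat y}\le\frac{5c_1\sigma^2\hat y}{\tau}.\tag{11}$$

It remains to bound $\hat y$. The definition of $\hat n$ gives $\sigma^2/\tau^2\le\hat n\le c_1\sigma^2\hat y/\tau^2$, where the lower bound holds because $2\hat n$ violates the defining inequality. Thus
$$\frac{h_D}h\le\frac{D\sqrt{\hat n}}{h\sigma}\le2^8\sqrt{\hat y}.$$
By (3), $\ell(\hat n)\le10+\lambda(D)+\log(h/h_D)+\frac12\log\hat y$. Since $\log\hat y\le\hat y/2$, it follows that
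$$\hat y\le2\kappa_e+4\lambda(D)+4\log(h/h_D)+40.$$
Sum (11) over $e\in E(2D)$ and use (5). The total is at most
$$\frac{c\,\sigma^2h_D}D\Big(\Lambda+m_D\lambda(D)+m_D\log\frac h{h_D}\Big)\le c'\,m_DD\varphi(D),$$
because $h_D\le m_D$, $h_D\le h$ and $h_D\log(h/h_D)\le h$.

Substituting both totals into (9) proves the lemma. ∎

**Proof of Theorem 1.** Assume (5), an event that does not depend on $\varepsilon$. By (6), an iteration counted by $W(\varepsilon)$ has $g_t\ge\varepsilon$. It is therefore counted by Lemma 3 or belongs to $J_D$ for some $D=2^i\varepsilon$ with $i\ge0$.

An edge $e$ lies in $E(2D)$ for such a $D$ only if $D\ge\frac12\max(\varepsilon,\Delta_e)$. By (4), the sum of $\varphi(D)$ over these $D$ is at most $16\varphi(\max(\varepsilon,\Delta_e))$. Lemmas 3 and 4 give
$$W(\varepsilon)\le c\sum_{e\in E}\big[\varphi(\sigma)+\varphi(\max(\varepsilon,\Delta_e))\big].\tag{12}$$
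Both assertions follow because $\varphi$ is nonincreasing. ∎

For the corollary, suppose that some path in $\Pi_h$ is not shortest, since otherwise every iteration is correct. Let $\Delta$ and $\Delta_{\max}$ be the smallest positive gap and the largest gap in $\Pi_h$, and put $\Gamma_e=\max(\Delta,\Delta_e)$.

**Corollary 1.** *Under (A1) and (A2), the following hold together with probability at least $1-\delta$.*

*(a) All but at most $W^*=c\sum_e\varphi(\min(\sigma,\Gamma_e))$ iterations traverse a shortest path. At most $hW^*$ samples are ever taken from edges that lie on no shortest path.*

*(b) If the shortest path is unique, it is the most frequently traversed path after every iteration $t>2W^*$.*

*(c) The regret of the entire run satisfies*
$$\sum_{t\ge1}\Delta(\pi_t)\le c\sum_{e:\,\Delta_e<\infty}\frac{\sigma^2(h\lambda(\Gamma_e)+\Lambda)}{\Gamma_e}+c\,m\Delta_{\max}\big(h\lambda(\sigma)+\Lambda\big).$$

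*Proof.* Part (a) is Theorem 1 with $\varepsilon=\Delta$, and (b) follows from (a).

For (c), the regret equals $\int_0^{\Delta_{\max}}W(\varepsilon)\,d\varepsilon$, and $W(\varepsilon)=W(\max(\varepsilon,\Delta))$. Integrate (12), using
$$\int_0^\infty\varphi(\max(\varepsilon,\Gamma_e))\,d\varepsilon\le\Gamma_e\varphi(\Gamma_e)\Big(1+\int_1^\infty\frac{1+\log z}{z^2}\,dz\Big)\le4\Gamma_e\varphi(\Gamma_e)$$
for finite $\Gamma_e$, which follows from (4). ∎

## 5. A lower bound

Fix integers $h\ge2$ and $b\ge2$, and put $g=\lfloor h/2\rfloor$. Let $G_{h,b}$ consist of $g$ stages in series, each made of $b$ parallel two-edge routes. It has $m=2gb$ edges, and every path has at most $h$ edges.

**Theorem 2.** *Let $\varepsilon\le\sigma/64$ and $\delta\le1/8$, and let $W\ge1$ be an integer. Consider any algorithm that traverses one path of $G_{h,b}$ per iteration and observes the lengths of its edges. Suppose that, for all length distributions satisfying (A1), with probability at least $1-\delta$ at most $W$ iterations have gap at least $\varepsilon$. Then*
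$$W\ge c\,\frac{\sigma^2m}{\varepsilon^2}\Big(h+\log\frac2\delta\Big).$$

The algorithm may be randomized and may know $\varepsilon$. The proof is a standard change of measure and uses three facts from [21, Chapters 14 and 15]. Let $P$ and $Q$ be the laws of the first $T$ iterations under two instances.

* The divergence $\mathrm{KL}(P,Q)$ is the sum of the edge divergences, each weighted by the expected number of samples of that edge under $P$.
* For a statistic $Z\in[0,1]$, we have $|\mathbb E_PZ-\mathbb E_QZ|\le\sqrt{\mathrm{KL}(P,Q)/2}$ (Pinsker).
* For an event $A$, we have $P(A^c)+Q(A)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Bretagnolle–Huber).

*Proof.* On each route, let the first edge have length $\sigma(1+B)$ for a Bernoulli variable $B$, and let the second edge have constant length $\sigma$. Put $\alpha=8\varepsilon/(g\sigma)\le1/8$. For $0\le x\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12),\mathrm{Ber}(\tfrac12-x)\big)=-\tfrac12\ln(1-4x^2)\le4x^2.$$

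Run the algorithm for $T=8W$ iterations. Suppose that in every stage one route is better than all others by at least $\alpha\sigma$. A path with gap below $\varepsilon$ then misses the best route in fewer than $g/8$ stages. So with probability at least $1-\delta$,
$$\text{the best route is used in more than $3/4$ of the $gT$ stage traversals.}\tag{13}$$

*The confidence term.* In instance $P$, give route $1$ of each stage the Bernoulli mean $\frac12-\alpha$ and all other routes the mean $\frac12$. In each stage, some other route is used at most $T/(b-1)$ times in expectation. Form $Q$ by lowering the means of these $g$ routes to $\frac12-2\alpha$. Then $\mathrm{KL}(P,Q)\le16\alpha^2gT/(b-1)$.

Let $A$ be the event that route $1$ is used in more than half of the stage traversals. By (13), $P(A^c)+Q(A)\le2\delta$. Hence
$$T\ge\frac{b-1}{16\alpha^2g}\ln\frac1{4\delta}\ge c\,\frac{\sigma^2m}{\varepsilon^2}\log\frac2\delta.$$

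*The term in $h$.* In each stage, independently choose a uniformly random route to have mean $\frac12-\alpha$, and give the others mean $\frac12$. By (13), the expected fraction of stage traversals that use the best route is at least $\frac34\cdot\frac78=\frac{21}{32}$.

Fix a stage, and condition on the choices in the other stages. Let $T_j$ count the uses of route $j$ in this stage. Let $\mathbb E_j$ refer to the instance where route $j$ is best, and $\mathbb E_0$ to the instance where all routes of this stage have mean $\frac12$. Pinsker's and Jensen's inequalities give
$$\frac1b\sum_{j=1}^b\frac{\mathbb E_jT_j}T\le\frac1b\sum_{j=1}^b\Big(\frac{\mathbb E_0T_j}T+\sqrt{2\alpha^2\,\mathbb E_0T_j}\Big)\le\frac12+\sqrt{\frac{2\alpha^2T}b}.$$
Averaging over the conditioning and over the stages yields $\sqrt{2\alpha^2T/b}\ge5/32$. Thus $T\ge c\,b/\alpha^2\ge c'\sigma^2mh/\varepsilon^2$.

The two bounds on $T=8W$ prove the theorem. ∎

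In this range of parameters, Theorem 1 is therefore optimal in the worst case up to a constant factor when $\varepsilon=\varepsilon_0$, and also whenever $\log(2/\delta)\ge h\lambda(\varepsilon)$. At other accuracies it loses at most a factor $O(\lambda(\varepsilon))$.

## 6. Computational complexity of the algorithm

We count arithmetic operations, including square roots and logarithms, at unit cost.

When $N_e$ reaches a power of two $n$, all block means can be obtained by repeated pairing, and their medians by linear-time selection. Updating the thresholds of $e$ then takes $O(n+K)$ operations. During $T$ iterations, the values of $n$ that occur in these updates sum to at most $2hT$.

One computation of the labels (2) takes $O(hmK^2)$ operations. After initialization it is repeated at most $m(1+\log T)$ times, and between these computations the same path is traversed.

The first $T$ iterations therefore take
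$$O\big(hT+hm^2K^2\log(2T)\big)$$
operations on any directed graph. In a long run the cost per iteration is $O(h)$. The algorithm stores its samples, so it needs more memory than the algorithm of [1].

## 7. Conclusions

For independent edge lengths with nonnegative means, a known variance bound and a known bound on the number of edges of a shortest path, Algorithm 1 settles on shortest paths with any prescribed probability below one. Cycles and ties are allowed. Its wrong traversals are bounded at all accuracies simultaneously, and the bound is optimal in the worst case up to an iterated logarithm.

Theorem 1 counts the wrong iterations but does not bound the time of the last one. We have not optimized the constants or run experiments. We leave open whether the iterated logarithm must multiply $h$, and whether automata that store only action probabilities can achieve the same bound.
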